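# Low-Rank Minimization with a Fixed Lower Semicontinuous Semialgebraic Objective Is Polynomial or NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the problem of minimizing $f(Lx)$ over a polytope, where the polytope and the matrix $L$ are the input and $f$ is any fixed lower semicontinuous semialgebraic function. Pardalos and Vavasis [14] proved in 1991 that $f=z-w^2$ gives an NP-hard problem, and Matsui [12] added three more functions in 1996. We show that the exact decision problem is solvable in polynomial time if every sublevel set of $f$ has finite Helly number. Otherwise it is NP-complete, even if each constraint involves at most two consecutive variables and has coefficients in $\{0,\pm1,\pm2\}$. For continuous $f$, the second case occurs precisely when, at some regular point, the Hessian has a negative direction tangent to the level set. We also show that quadratic programming with one negative eigenvalue is strongly NP-hard over the standard simplex.

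**Key words.** Global optimization, quadratic programming, NP-hard, dichotomy, Helly number.

## 1. Introduction

Many nonconvex programs are linear except for one function of a few variables. Some of these functions are harmless, while others make global minimization intractable. Our purpose is to find the dividing line.

Fix a lower semicontinuous function $f:\mathbb R^k\to\mathbb R\cup\{+\infty\}$ that is semialgebraic, meaning that its epigraph is a Boolean combination of polynomial inequalities with rational coefficients. We consider the problem

$$\min f(Lx)\quad\text{s.t. } x\in P=\{x\in\mathbb R^n: Ax\le b\},\tag{1}$$

where $A,b,L$ are rational and $P$ is nonempty and bounded. We write MIN($f$) for the problem of deciding whether the minimum is at most a given rational $t$. Since $f$ may take the value $+\infty$, this includes linear programs with one additional fixed closed semialgebraic constraint.

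Pardalos and Vavasis [14] proved that quadratic programming with one negative eigenvalue is NP-hard by treating $f(w,z)=z-w^2$. Matsui [12] extended the method to $u_1u_2$, $u_1-1/u_2$ and $-1/u_1-1/u_2$. Chen and Xia [6] recently proved NP-hardness for one negative eigenvalue over the standard simplex, and asked whether it holds in the strong sense. Approximation schemes for classes of problems (1) can be found in [13]. Bodirsky, Jonsson and von Oertzen [4] study semialgebraic constraints that may be used arbitrarily often; there a failure of convexity typically gives hardness at once. In (1) the nonlinearity is used only once, and nonconvexity is not enough.

In this paper we classify all $f$. The *Helly number* $h(S)$ of a set $S\subseteq\mathbb R^k$ is the least $h$ such that finitely many convex sets have a common point in $S$ whenever every $h$ or fewer of them do [10]. Let $S_t=\{u:f(u)\le t\}$. Call $P$ a *path polytope* if each constraint involves at most two consecutive variables and all entries of $A$ and $b$ lie in $\{0,\pm1,\pm2\}$. We prove the following.

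* If some $h(S_t)$ is infinite, MIN($f$) is NP-complete, even for path polytopes, a matrix $L$ with entries in $\{0,\pm1\}$, and a fixed $t$ (Theorem 2).
* If every $h(S_t)$ is finite, MIN($f$) is in P (Theorem 3).
* For continuous $f$, the hard case occurs if and only if there is a point near which $f$ is $C^2$ and at which, for some vector $v$,
$$\nabla f\ne0,\qquad \nabla f^Tv=0,\qquad v^T\nabla^2f\,v<0\tag{2}$$
(Theorem 4).

The hardness theorems of [14] and [12] are special cases. Theorem 5 answers the question of [6].

Most of the work lies in showing that no other source of hardness exists. The sets arising in the tractable case need not be finite unions of convex sets (Section 7). The main step is Theorem 1, which derives a bound on the Helly number from a condition at smooth boundary points alone.

## 2. Main Construction

We begin with a sparse quadratic program. An instance of the NP-complete problem PARTITION consists of positive integers $s_1,\dots,s_n$, and asks for signs $\epsilon_i$ with $\sum\epsilon_is_i=0$. Put

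$$\sigma=\sum s_i,\qquad a_i=2^{n-i}\sigma+s_i,\qquad a_i'=2^{n-i}\sigma .$$

The variables, in order, are $y_n',\dots,y_1',w,y_1,\dots,y_n$, and we write $y_0=y_0'=w$. The constraints are

$$|y_{i-1}|\le y_i+a_i,\qquad |y'_{i-1}|\le y'_i+a'_i\quad(1\le i\le n),\qquad y_n=y_n'=0.\tag{3}$$

They define a polytope $P_0$ containing the origin. Let $z$ be the affine function given by

$$2z=\sum_i\left(2a_iy_i+a_i^2+2a_i'y_i'+a_i'^2\right).$$

Folding a parabola in this way is known from extended formulations [5]. Encoding PARTITION by two slightly different counters is an idea of Disser and Skutella [8].

LEMMA 1. *The minimum of $z-w^2$ over $P_0$ is zero if the instance has a solution, and is at least $1/2$ otherwise.*

*Proof.* By telescoping,

$$2(z-w^2)=\sum_i\left[(y_i+a_i)^2-y_{i-1}^2\right]+\sum_i\left[(y'_i+a'_i)^2-y_{i-1}'^2\right].$$

Each bracket is nonnegative on $P_0$. If all vanish, then $w=\sum\epsilon_ia_i=\sum\epsilon_i'a_i'$ for some signs. Then $\sum\epsilon_is_i$ is a multiple of $2\sigma$, so it is zero.

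Conversely, given a solution, take $w=\sum\epsilon_ia_i=\sum\epsilon_ia_i'$ and $y_i=\epsilon_i\sum_{j>i}\epsilon_ja_j$, and define $y_i'$ likewise. Since $a_i\ge\sum_{j>i}a_j$, and similarly for $a_i'$, all of (3) holds with equality.

Finally, the minimum is attained at a vertex. At a vertex, consider a maximal run of variables linked by tight linear inequalities. It must contain $y_n$, or $y_n'$, or a link at which both inequalities are tight, since otherwise it could be moved in two opposite directions. In each case one of its variables is zero. Hence the vertex is integral, and so is $2(z-w^2)$. □

Next we remove the large numbers. Throughout, $B=[-1,1]^k$.

LEMMA 2. *Given an affine map $\Lambda:P_0\times B\to\mathbb R^k$ with dyadic coefficients, one can construct in polynomial time a path polytope $P$ and a matrix $L$ with entries in $\{0,\pm1\}$ such that $L(P)=\Lambda(P_0\times B)$.*

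*Proof.* Let $K$ bound the number of binary digits of the $a_i$ and of the coefficients. Replace $y_i$ by a run of variables, each tied to its predecessor by $2x'=x$, $x'=2x$ or $x'=2x+1$. The run starts at $y_i$, visits $2^jy_i$ for all $|j|\le K$, and reaches $2^{-K}y_i$. In $K$ more steps it reads the digits of $a_i$ and ends at $y_i+a_i$. Place this end next to $y_{i-1}$.

Treat $y_i'$ symmetrically, and give $w$ a run that begins and ends with $w$. Each inequality in (3) now has the form $\pm x\le x'$ for two neighbors. Append runs for the coordinates of $B$ and for a variable fixed at 1. Each coordinate of $\Lambda$ is then a signed sum of distinct variables. □

## 3. Dents and Helly Numbers

We use standard facts about semialgebraic sets: quantifier elimination, cylindrical decomposition into smooth cells, and dimension theory [3]. In this section real coefficients are allowed. A set has *complexity* at most $c$ if it is described by at most $c$ polynomials of degree at most $c$. A fixed first-order construction turns sets of bounded complexity into sets of bounded complexity, whatever the coefficients.

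Let the ambient space be $\mathbb R^d$ or the open orthant $\Omega_d=(0,\infty)^d$. A *solid* is a semialgebraic set that is the closure, in the ambient space, of its interior. A boundary point $p$ of a set is *smooth* if the set has the form $\{\psi\le0\}$ near $p$, where $\psi$ is $C^2$ and $\nabla\psi(p)\neq0$. It is a *dent* if in addition $v^T\nabla^2\psi(p)v<0$ for some $v$ orthogonal to $\nabla\psi(p)$.

The nonsmooth boundary points of a solid lie in a set of dimension at most $d-2$, and the dents are open in the boundary. A dent-free solid is convex near each smooth point. Conversely, a solid that is locally convex outside a set of dimension at most $d-2$ is dent-free. A point with a supporting hyperplane is never a dent.

We use the following form of the Helly number. We have $h(S)<N$ if and only if

(∗) for all $p_1,\dots,p_N\in S$, the $N$ sets $\operatorname{conv}\{p_j:j\ne i\}$ have a common point in $S$.

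Necessity holds because any $N-1$ of these sets share some $p_j$. For sufficiency, suppose that a minimal family with no common point in $S$ has at least $N$ members. Choose $p_i\in S$ in all members but the $i$th, for $i\le N$. Then (∗) gives a point of $S$ in all members.

The next lemma is elementary; part (c) is a form of a bound in [1].

LEMMA 3. (a) *A set with a dent has infinite Helly number.* (b) *A decreasing intersection of closed sets with Helly number at most $h$ has Helly number at most $h$.* (c) *For $\rho>0$, $h(S+\rho B)\le(k+1)h(S)$.*

*Proof.* (a) In the plane through the dent spanned by $v$ and $\nabla\psi$, the set is locally the region below a strictly convex graph. Any $N\ge2$ distinct nearby points of this graph violate (∗).

(b) This follows from (∗) and compactness.

(c) Suppose every $(k+1)h(S)$ of the convex sets $C_i$ meet in $S+\rho B$. Then every $h(S)$ of the sets $\rho B+\bigcap_{i\in I}C_i$, with $|I|\le k+1$, meet in $S$. So all of them contain some $s\in S$. Now apply Helly's theorem to the sets $C_i\cap(s+\rho B)$. □

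Our goal is a converse to (a) for solids. The first step is that projection creates no dents.

LEMMA 4. *Let $W$ be a dent-free solid in $\Omega_{m+1}$, and suppose that the projection $\pi:W\to\Omega_m$ deleting the last coordinate is proper. Then $V=\pi(W)$ is a dent-free solid.*

*Proof.* The set $V$ is closed and the open set $\pi(\operatorname{int}W)$ is dense in it, so $V$ is a solid.

Take a smooth cylindrical decomposition adapted to $W$. Over each open cell in $V$, the lowest component of the fiber of $W$ is an interval $[g_1,g_2]$ with $g_1,g_2$ smooth. Since $W$ is a solid, $g_1<g_2$. Since $W$ is dent-free, $g_1$ is locally convex and $g_2$ is locally concave.

Suppose $V$ has a dent. Near a generic dent, the union of the lower-dimensional cells coincides with $\partial V$. So there is an open set $U$ such that $\Sigma=U\cap\partial V$ is nonempty and consists of dents, and $U\cap\operatorname{int}V$ lies in one open cell.

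Let $q\in\Sigma$, with $\psi$ and $v$ as in the definition of a dent. For small $s>0$ we have $\psi(q+\tau v)<0$ whenever $0<|\tau|\le s$. Hence the segment with ends $q\pm sv-\epsilon\nabla\psi(q)$ lies in $U\cap\operatorname{int}V$ for small $\epsilon>0$. Use the convexity of $g_1$ and $-g_2$ along this segment, and let $\epsilon\to0$. The fiber of $W$ over $q$ contains the nondegenerate interval

$$\left[\tfrac12\big(g_1(q+sv)+g_1(q-sv)\big),\ \tfrac12\big(g_2(q+sv)+g_2(q-sv)\big)\right].$$

Thus $W\cap(\Sigma\times\mathbb R)$ is an $m$-dimensional subset of $\partial W$. Near a generic point of it, $\partial W$ coincides with $\Sigma\times\mathbb R$, and so $W$ coincides with $V\times\mathbb R$. That point is a dent of $W$, a contradiction. □

A *cone* is a set closed under positive scaling, not necessarily convex. For a cone $K\subseteq\Omega_d$ and $M>1$ define

$$K_M=\{x:\text{ some }p\in K\text{ has }p_j/M\le x_j\le Mp_j\text{ for all }j\}.$$

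If $K$ is a dent-free solid, so is $K_M$. Indeed, the set of pairs $(x,p)$ in this definition is a solid in $\Omega_{2d}$, since the substitution $x_j=\lambda_jp_j$ turns it into $[1/M,M]^d\times K$. It is locally convex wherever $p$ is an interior or smooth point of $K$, so it is dent-free. Now apply Lemma 4 $d$ times. Notice that the complexity of $K_M$ is bounded *independently of $M$*.

We study $K_M$ in the coordinates $\xi_j=\log x_j$. The next lemma is a quantitative form of the familiar description of an algebraic hypersurface in these coordinates (its amoeba [9]).

LEMMA 5. *Let $F\neq0$ be a homogeneous polynomial of degree at most $D$ in $d$ variables, and let $\delta>0$. There are at most $r=r(d,D)$ hyperplanes $m^T\xi=\gamma$, with $m$ a primitive integer vector, $|m_j|\le D$ and $\sum m_j=0$, that have the following property. If $F(e^\xi)=0$, then either $|m^T\xi-\gamma|<\delta$ for one of them, or $\xi$ is within distance $R=R(d,D,\delta)$ of the intersection of two nonparallel ones.*

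*Proof.* For each pair of terms of $F$, take the hyperplane on which their absolute values agree. For each line through two exponents of $F$, the terms on that line sum to $x^\alpha G(x^m)$, where $G$ is univariate, $\deg G\le D$ and $G(0)\ne0$. Take also the hyperplanes $m^T\xi=\log|\zeta|$ for the complex roots $\zeta$ of $G$.

Suppose $F(e^\xi)=0$ and the first alternative fails. Then $|x^m-\zeta|\ge\tanh(\delta/2)(x^m+|\zeta|)$ for all these roots. Hence, in absolute value, each line sum is at least $\theta=\tanh(\delta/2)^D$ times each of its terms.

Let $\nu$ be the number of terms of $F$. Call a term large if its absolute value is at least $\theta/\nu$ times the greatest. At least two terms are large. The large exponents cannot be collinear, since the remaining terms could not cancel their line sum. Three noncollinear ones give two nonparallel hyperplanes with $|m^T\xi-\gamma|\le\log(\nu/\theta)$. Only finitely many normals are possible, so the second alternative holds. □

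We now show that, up to a bounded factor in each coordinate, a dent-free cone is a bounded union of convex cones.

LEMMA 6. *For all $d\ge2$ and $c$ there are $M$ and $C$ with the following property. Every dent-free solid cone $K\subseteq\Omega_d$ of complexity at most $c$ can be colored with $C$ colors so that all positive combinations of points of one color lie in $K_{M^2}$.*

*Proof.* For any $M$, the boundary of $K_M$ lies in the zero set of a nonzero polynomial of degree at most $D=D(d,c)$. As the boundary is a cone, we may take this polynomial homogeneous. Apply Lemma 5 to it. We will choose $\delta<1/(2r)$ first and $M$ afterwards, both depending only on $d$ and $c$. Put $X=\log K_M$.

Group the open slabs $|m^T\xi-\gamma|<\delta$ by direction. Call a connected component of the union of one group a *wall*. A wall has the form $\gamma_1<m^T\xi<\gamma_2$ with $\gamma_2-\gamma_1\le2r\delta$. The *tube* of a segment is the set of points within distance $D+3$ of it. Call a segment *clear* if:

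* its endpoints satisfy $|m^T\xi-\gamma|>1$ for all the hyperplanes;
* no point of its tube lies in the closures of two nonparallel walls, or within $R$ of the intersection of two nonparallel hyperplanes.

The second condition holds if the segment stays farther than some $R'=R'(d,D,\delta)$ from these intersections.

*Claim.* If $\delta$ is small enough, and a clear segment leads from $\xi_0\in X$ to $\xi_1\notin X$, then one of the hyperplanes can be written with $m^T\xi_0<\gamma<m^T\xi_1$ and with exactly one entry of $m$ positive.

Inside the tube, $\partial X$ is covered by the walls, and the segment crosses the walls one at a time. So it enters some wall at a point of $X$ and leaves it at a point outside $X$. Orient $m$ in the direction of travel. The parts of the two faces of this wall inside the tube are convex and meet no wall, so they miss $\partial X$. Therefore the first lies in $X$ and the second is disjoint from $X$.

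Some entry of $m$ is positive, because $\sum m_j=0$. Suppose that $m_i,m_j>0$ with $i\ne j$. Choose a generic point $\xi^*$ of the wall within distance 1 of the segment. The plane through $e^{\xi^*}$ parallel to the axes $i$ and $j$ then contains only finitely many nonsmooth boundary points of $K_M$. Rescale the coordinates $x$ so that $\xi^*=0$. In this plane the faces of the wall are the graphs

$$x_j=e^{\gamma_l/m_j}x_i^{-\kappa}\quad(l=1,2),\qquad \kappa=m_i/m_j,\qquad|\gamma_l|\le2r\delta .$$

For $1\le x_i\le2$, the region between them corresponds to points of the tube.

Let $g(x_i)$ be the largest $x_j$ between the graphs that gives a point of $K_M$. The graph of $g$ lies in $\partial K_M$, strictly between the faces. Its complexity is bounded in terms of $d$ and $c$. So $g$ is $C^2$ on a subinterval of $[1,2]$ of length at least $\ell=\ell(d,c)>0$. Since $K_M$ is locally convex at all but finitely many points of the graph, $g''\le0$ throughout this subinterval. On the other hand,

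$$|g(s)-s^{-\kappa}|\le e^{2r\delta}-1,$$

and the second derivative of $s^{-\kappa}$ on $[1,2]$ has a positive lower bound depending only on $D$. Comparing the midpoint of the subinterval with its ends gives a contradiction once $\delta$ is small in terms of $\ell$, $r$ and $D$. This proves the claim, and fixes $\delta$.

Next put $\mu=\log M$, and translate an arbitrary segment by $\tau\in[-\mu,\mu]^d$. The difference set of a $(d-2)$-dimensional flat and a segment lies in a hyperplane. Hence the $\tau$ for which the translate is not clear are covered by slabs whose number and widths are bounded independently of $\mu$. These occupy volume $O(\mu^{d-1})$ of the cube. Fix $M$ so large that every segment has a clear translate.

Now color $K$ with boundedly many colors so that, for two points of one color and for each hyperplane, the two values of $m^T\log p-\gamma$ differ by less than 1, or both exceed $dD\mu$, or both are below $-dD\mu$.

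Let $y$ be a positive combination of points of one color, let $p$ be one of them, and suppose $y\notin K_{M^2}$. Take a clear translate of the segment from $\log p$ to $\log y$. It starts in $X$ and ends outside $X$. The claim gives a hyperplane with

$$m^T(\log p+\tau)<\gamma-1,\qquad m^T(\log y+\tau)>\gamma .$$

By the choice of colors, the set $\{x\in\Omega_d:x^m\le e^{\gamma-m^T\tau}\}$ contains all points of the color of $p$, but it does not contain $y$. Since $m$ has sum zero and one positive entry, this inequality bounds one coordinate by a multiple of a weighted geometric mean of the others. So the set is a convex cone, which is a contradiction. □

Lemma 6 holds in every linear coordinate system, with the same constants. A suitable system is supplied by a theorem of Pór [15], for which we include a short proof.

LEMMA 7. *For $d\ge2$, $n$ and $q>1$ there is $N$ with the following property. Among $N$ vectors in $\mathbb R^d$, any $d$ of them independent, there is a sequence of $n$ that have positive entries in suitable linear coordinates, with each ratio $x_{j+1}/x_j$ growing by a factor greater than $q$ from one vector to the next.*

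*Proof.* By Ramsey's theorem we may assume that all determinants of $d$ vectors, taken in order, have the same sign, say positive. Consider an increasing $(d+2)$-tuple and $1\le j<d$. Let $\alpha,u,v,\beta$ be its members in positions $j,\dots,j+3$. Let $[\cdot,\cdot]$ be the determinant with two given vectors in place of these four, and put

$$\chi_j=\frac{[\alpha,v]\,[u,\beta]}{[\alpha,u]\,[v,\beta]}.$$

By Ramsey's theorem again, we may assume for each $j$ that $\chi_j>q$ holds for all tuples or for none.

It holds for some tuple. Modulo the first $j-1$ and the last $d-1-j$ vectors, the remaining ones are, in a suitable basis, positive multiples of $(1,t_i)$ with $t_i$ increasing. Then

$$\chi_j=\frac{t_v-t_\alpha}{t_u-t_\alpha}\cdot\frac{t_\beta-t_u}{t_\beta-t_v},$$

and both factors exceed 1. Take the closest consecutive pair as $(\alpha,u)$ or $(v,\beta)$, and put the other pair at the farther end. If the sequence is long, one factor exceeds $q$.

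Let $\alpha_1,\alpha_2,\dots$ be the first vectors and $\beta_2,\dots,\beta_d$ the last. Define

$$x_j(u)=\det(\alpha_1,\dots,\alpha_{j-1},u,\beta_{j+1},\dots,\beta_d).$$

These forms are independent, since $(x_j(\alpha_i))_{i,j\le d}$ is triangular with nonzero diagonal. They are positive on the middle vectors. From a middle vector $u$ to a later one $v$, the ratio $x_{j+1}/x_j$ is multiplied by a value of $\chi_j$. □

THEOREM 1. *A solid $S\subseteq\mathbb R^k$ has finite Helly number if and only if it is dent-free. In that case $h(S)$ is bounded in terms of $k$ and the complexity of $S$.*

*Proof.* One direction is Lemma 3(a). For the other we verify (∗). Replacing $S$ by the closure of its intersection with a large open cube, we may assume that $S$ is compact. Put $d=k+1$. Since $S$ is a solid, perturbation and compactness let us assume that any $d$ of the vectors $(1,p_i)$ are independent.

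In any linear coordinates, the part $K$ of $\{\lambda(1,u):\lambda>0,\ u\in S\}$ lying in $\Omega_d$ is a dent-free solid cone of bounded complexity. Let $M$ and $C$ be the constants of Lemma 6. Choose $q$ large in terms of $d$ and $M$, and take $N$ and the coordinates from Lemma 7 with $n=2dC$.

Some $2d$ vectors of the resulting sequence have one color. Divide them into $d$ consecutive pairs. Rescale the coordinates so that $x_{j+1}/x_j\le q^{-1/2}$ on the first $j$ pairs and $x_{j+1}/x_j\ge q^{1/2}$ on the others. This does not affect the conclusion of Lemma 6. Normalize both vectors of the $j$th pair to have $x_j=1$. Their other coordinates are then at most $q^{-1/2}$.

The sum of one vector from each pair has all coordinates in $[1,d]$. By Lemma 6, some $\hat p\in K$ has all coordinates in $[M^{-2},dM^2]$. Every matrix whose $j$th column comes from the $j$th pair is entrywise within $q^{-1/2}$ of the identity. For large $q$, therefore, $\hat p$ is a positive combination of the columns of every such matrix. The columns can be chosen to avoid any prescribed $p_i$. Writing $\hat p=\lambda(1,p)$ in the original coordinates gives the point required by (∗). □

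COROLLARY 1. *If every $h(S_t)$ is finite, then one constant bounds $h(S_t+\rho B)$ for all $t$ and all $\rho>0$. Otherwise $S_t+\rho B$ has a dent for some rational $t$ and some power of two $\rho$.*

*Proof.* The sets $S_t+\rho B$ are solids of bounded complexity. In the first case they are dent-free by Lemma 3(a) and (c), so Theorem 1 applies.

For the second assertion, lower semicontinuity gives $S_t=\bigcap_j(S_{t_j}+2^{-j}B)$ for rationals $t_j\downarrow t$. If all these sets were dent-free, $h(S_t)$ would be finite by Theorem 1 and Lemma 3(b). □

## 4. Transforming PARTITION to MIN($f$)

We now shrink the construction of Section 2 until it fits into a dent.

THEOREM 2. *Let $f$ be lower semicontinuous and semialgebraic, and suppose that some sublevel set has infinite Helly number. Then* MIN($f$) *is NP-complete. This remains true when $P$ is a path polytope, $L$ has entries in $\{0,\pm1\}$, and $t$ is a constant depending on $f$.*

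*Proof.* By Carathéodory's theorem, $L(P)$ meets $S_t$ if and only if the convex hull of the images of some $k+1$ vertices of $P$ does. This is a fixed quantifier-free condition on $t$ and these images. So the problem is in NP.

Fix $t$ and $\rho$ from Corollary 1, and put $T=S_t+\rho B$. The dents near which $\partial T$ is a $C^3$ graph form a nonempty semialgebraic set defined over $\mathbb Q$. So one of them, $p$, has algebraic coordinates. Use the graph to write $T=\{\psi\le0\}$ near $p$. Choose algebraic vectors $v,\nu$ such that, at $p$,

$$\nabla\psi^Tv=0,\qquad v^T\nabla^2\psi\,v=-2,\qquad\nabla\psi^T\nu=1 .$$

These data depend only on $f$.

Given an instance of PARTITION, compute an integer $R\ge1$ of polynomial length with $|w|\le R$ and $|z-1/4|\le R^2$ on $P_0$. Define on $P_0$ the affine map

$$\Lambda_0=p+\delta w\,v+\delta^2\left(z-\tfrac14\right)\nu .$$

When $\delta R$ is small, Taylor's theorem gives

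$$\psi(\Lambda_0)=\delta^2\left(z-w^2-\tfrac14\right)+O(\delta^3R^3).$$

Take $\delta$ to be a small rational constant times $R^{-3}$, so that the error is at most $\delta^2/16$. Round the coefficients of $\Lambda_0$ to polynomially many binary digits, so that $\psi(\Lambda_0)$ changes by at most $\delta^2/16$ on $P_0$.

By Lemma 1, $\psi(\Lambda_0)$ is negative somewhere on $P_0$ if the instance has a solution, and positive everywhere otherwise. Thus there is a solution exactly when $\Lambda_0(P_0)$ meets $T$, that is, when $\Lambda_0(P_0)+\rho B$ meets $S_t$. Lemma 2 writes $\Lambda_0(P_0)+\rho B$ as $L(P)$ in the required form. □

Two variables per constraint is the least possible unless P = NP. With one, $L(P)$ is a zonotope in fixed dimension, and its vertices can be listed in polynomial time.

## 5. The Polynomial-Time Algorithm

We use the following theorem of Basu and Oertel [2]. *If $S$ is closed, $h(S)\le h$, and $\mu$ is a probability measure supported on $S$, then some $p\in S$ has $\mu(H)\ge1/h$ for every closed halfspace $H$ containing $p$.* Such a point is called a *centerpoint*. They show that cutting at centerpoints requires few cuts. What remains for us is to compute adequate centerpoints in polynomial time.

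By quantifier elimination, a fixed first-order condition can be tested at rational arguments in polynomial time. If a set defined by such a condition meets $[0,1]^k$, bisection finds a grid cube of side $2^{-j}$ that meets it, using $O(j)$ tests.

Volume is not first-order definable, so we introduce a substitute. Say that $E\subseteq[0,1]^k$ has *thickness* $(\delta_1,\dots,\delta_k)$ if the set of points of $[0,1]^{k-1}$ over which the fiber of $E$ contains an open interval of length $\delta_k$ has thickness $(\delta_1,\dots,\delta_{k-1})$. For $k=0$ the condition is that $E$ is nonempty. Let $\operatorname{size}E$ be the supremum of $\delta_1\cdots\delta_k$ over all thicknesses, or zero if there is none. This quantity is first-order definable.

LEMMA 8. *For semialgebraic $E\subseteq[0,1]^k$ of bounded complexity there is a constant $C\ge1$ such that, for all integers $J\ge1$,*

$$\operatorname{size}E\le\operatorname{vol}E\le CJ^k\left(\operatorname{size}E+2^{-J}\right).$$

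*Proof.* The first inequality follows from Fubini's theorem. For the second we use induction on $k$, the case $k=0$ being trivial. Each fiber has at most $r$ components, with $r$ bounded. Let $E_i$ be the set over which the fiber contains an open interval of length $2^{-i}$. Then

$$\operatorname{vol}E\le r2^{-J}+2r\sum_{i=1}^J2^{-i}\operatorname{vol}E_i .$$

Apply the induction hypothesis to each $E_i$, and use $2^{-i}\operatorname{size}E_i\le\operatorname{size}E$. □

THEOREM 3. *Let $f$ be lower semicontinuous and semialgebraic, and suppose that every sublevel set has finite Helly number. Then* MIN($f$) *is solvable in deterministic polynomial time.*

*Proof.* Put $Z=L(P)$ and $S=S_t$. Let $h$ be the bound of Corollary 1.

We first create a gap. Let $q_0,\dots,q_k$ be vertices of $Z$. Whether their convex hull meets $S+\eta B$ is decided by the signs of fixed polynomials in $q_0,\dots,q_k,t,\eta$. As polynomials in $\eta$, those that do not vanish identically have no positive root below $2^{-\mathrm{poly}}$, by Cauchy's bound. Since $S$ is closed, we can therefore compute a power of two $\rho<1$, of polynomial length, such that

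$$Z\cap(S+6\rho B)\ne\emptyset\quad\Longrightarrow\quad Z\cap S\ne\emptyset.\tag{4}$$

After a translation and a scaling by a power of two, which add parameters to our formulas, we may assume $Z+\rho B\subseteq[0,1]^k$.

We maintain a polytope $O\supseteq Z+\rho B$, initially $[0,1]^k$. Let $V=\operatorname{vol}\big(O\cap(S+\rho B)\big)$. If $Z$ meets $S$, then $V\ge\rho^k$ at all times. The integers $I$ and $J$ will be specified below. We perform the following round $I$ times, and answer no if no round gives an answer.

*Step 1.* Triangulate $O$. Let $E_1,\dots,E_m$ be the nonempty intersections of its $k$-simplices with $S+\rho B$. By binary search, find the largest multiple $\omega_j$ of $2^{-J}$ for which some $p_j^*\in E_j$ satisfies

$$\operatorname{size}(E_j\cap H)\ge\omega_j\quad\text{for all closed halfspaces }H\ni p_j^*.$$

Find $p_j\in\rho\mathbb Z^k$ such that $p_j+\rho B$ contains such a point. Then $p_j\in S+2\rho B$. If $\omega=\sum\omega_j$ is zero, answer no.

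*Step 2.* Give $p_j$ the weight $\omega_j$. Let $G$ be the set of points $u$ such that every closed halfspace containing $u$ has weight at least $\omega/h$. This is the intersection of the convex hulls of those subsets of the $p_j$ that are cut off by open halfspaces and have weight greater than $\omega-\omega/h$. In fixed dimension it can be computed and triangulated in polynomial time. By the centerpoint theorem, $G$ meets $S+2\rho B$. Testing its simplices in turn, find $p\in\rho\mathbb Z^k$ such that $p+\rho B$ contains a point $p^*$ of this intersection.

*Step 3.* Use linear programming to test whether $p+2\rho B$ meets $Z+\rho B$. If it does, answer yes. Otherwise Farkas' lemma gives a closed halfspace $H$ that contains the first set and misses the second. Remove the interior of $H$ from $O$.

An answer yes is correct by (4), since then $p$ lies in both $Z+3\rho B$ and $S+3\rho B$. Because $p$ is on a fixed grid, the length of each cut is bounded by a polynomial that does not depend on the round.

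Suppose now that $Z$ meets $S$. We must show that the answer is yes. Each $E_j$ is closed and has Helly number at most $h$. Apply the centerpoint theorem to the volume on $E_j$, and Lemma 8 to the intersections of $E_j$ with halfspaces. This gives

$$\operatorname{vol}E_j\le hCJ^k\left(\omega_j+2^{1-J}\right).\tag{5}$$

Put $I=\lceil2h^2CJ^k\ln\rho^{-k}\rceil+1$. In every round $m\le\bar m=(2k+I)^{k(k+1)}$. Choose the least $J\ge1$ with $4hCJ^k\bar m\,2^{-J}\le\rho^k$. Then $J=O(\log(1/\rho))$, so the running time is polynomial. Summing (5) and using $V\ge\rho^k$, we obtain

$$\omega\ge V/(2hCJ^k)>0.$$

Consider a round that ends with a cut $H$. The halfspace $\{u:u+\rho B\subseteq H\}$ contains $p^*$, so it contains points $p_j$ of total weight at least $\omega/h$. For each of them $p_j^*\in H$, whence $\operatorname{vol}(E_j\cap H)\ge\omega_j$. The round therefore multiplies $V$ by at most $1-1/(2h^2CJ^k)$. After $I$ such rounds we would have $V<\rho^k$, which is impossible. □

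## 6. Continuous and Quadratic Objectives

For continuous objectives the Helly condition becomes a second derivative test.

THEOREM 4. *Let $\Gamma\subseteq\mathbb R^k$ be closed and convex with nonempty interior. Let $f$ be semialgebraic, finite and continuous on $\Gamma$, and $+\infty$ elsewhere. Some $h(S_t)$ is infinite if and only if* (2) *holds, for some $v$, at an interior point of $\Gamma$ near which $f$ is $C^2$.*

*Proof.* A point satisfying (2) is a dent of its sublevel set, so Lemma 3(a) applies.

Suppose there is no such point. Let $T_t$ be the closure of $\{u\in\operatorname{int}\Gamma:f(u)<t\}$, a solid of bounded complexity. Its boundary points on $\partial\Gamma$ have supporting hyperplanes, and its other boundary points satisfy $f=t$.

The function $f$ is $C^2$ on $\operatorname{int}\Gamma$ outside a closed set of dimension at most $k-1$, and it has finitely many critical values there. So, for all but finitely many $t$, the level set $f=t$ consists of regular $C^2$ points, apart from a set of dimension at most $k-2$. For these $t$, the solid $T_t$ is dent-free. Since $S_t=\bigcap_{t'>t}T_{t'}$ for every $t$, Theorem 1 and Lemma 3(b) finish the proof. □

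The function $z-w^2$ satisfies (2), and so do the three functions of [12] on $\Gamma=[1,\infty)^2$.

A fixed quadratic falls in the tractable case exactly when it is convex or has the form $c-\ell(u)^2$ with $\ell$ affine. These functions clearly fail (2). If instead $v^T\nabla^2f\,v<0$ and (2) fails, then $\nabla f$ vanishes on the hyperplane $\nabla f^Tv=0$, which forces the form $c-\ell^2$.

For the problem of [14] itself, Lemma 1 and the runs of Lemma 2 show that minimizing $c^Tx-x_j^2$ over a path polytope is NP-hard, with $c$ a 0–1 vector. Over the simplex there are no equations with which to build runs, but chains of squares can replace them. A quadratic chain is used for a similar purpose, in connection with KKT points, in [7]. Below, $e$ is the all-ones vector.

THEOREM 5. *It is NP-hard to decide whether $\min\{x^TQx:x\ge0,\ e^Tx=1\}\le1/4$, even if $Q$ has exactly one negative eigenvalue and its entries are integers bounded by a polynomial in the dimension.*

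*Proof.* By [6, Theorem 1], it is NP-hard to decide whether this minimum $v$ is at most $\tau$, when $Q$ has one negative eigenvalue and $Q,\tau$ are rational and written in binary. The number $v$ is a rational of polynomial length [16]. After raising $\tau$ slightly and scaling, we may assume that $|Q_{ij}|,|\tau|\le1$ and $|v-\tau|\ge g$, for a known $g\in(0,1]$ of polynomial length.

Put $\lambda=1+2/g$ and

$$G(x,\sigma)=\epsilon\left[x^TQx+\lambda(e^Tx-\sigma/4)^2-\tau\sigma^2/16\right]+\sigma^2/4 .$$

Minimizing along rays gives

$$\min_{x\ge0}G(x,1)=\frac14+\frac\epsilon{16}\left(\frac{v\lambda}{\lambda+v}-\tau\right),$$

and the minimum is attained with $e^Tx\le1/2$. It differs from $1/4$ by at least $\epsilon g/32$, with the sign of $v-\tau$.

Diagonalizing $Q$ by congruence gives $G=\ell_1^2+\dots+\ell_r^2-\ell_0^2$, where the linear forms $\ell_j(x,\sigma)$ can be approximated in polynomial time. For a small $\epsilon>0$ of polynomial length, their coefficients are at most $0.6$ in absolute value.

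Let $K$ be a positive integer and $a=\sum_{i=1}^K4^{-i}<1/3$. For each term $\pm\ell_j^2$, round $\sqrt{1\pm a}\,\ell_j$ to $\ell=\sum_{i=1}^K2^{-i}\beta_i$, where the forms $\beta_i$ have coefficients in $\{0,\pm1\}$. Introduce new variables $y_1,\dots,y_K$, put $y_{K+1}=0$, and replace the term by

$$\sum_{i=1}^K\eta_i^2\pm y_1^2,\qquad\eta_i=2y_i-y_{i+1}-\beta_i .$$

The $\eta_i$ vary freely, and $y_1=\ell+\sum2^{-i}\eta_i$. So the minimum over $y$ is $\pm\ell^2/(1\pm a)$, attained at $y_1=\ell/(1\pm a)$ and $\eta_i=\mp2^{-i}y_1$.

If $x\ge0$ and $e^Tx\le\sigma=1$, then $|\beta_i|,|\eta_i|\le2$ at this minimizer, and hence $|y_i|\le4$. For a polynomially large $K$, the sum of all these minima is within $\epsilon g/64$ of $G(x,1)$.

Let $m$ be the total number of variables $y_i$. Substitute $y_i=8m(y_i^+-y_i^-)$, add a slack variable, and replace $\sigma$ by the sum of all the variables. On the new simplex, every $x\ge0$ with $e^Tx\le1/2$ extends to a point with the minimizing $y$. So the new minimum is at most $1/4$ exactly when $v\le\tau$.

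The new matrix has polynomially bounded integer entries, and its form contains only one negative square. If the form is convex on the simplex, we solve the instance by [11] and output a fixed equivalent one. Otherwise the matrix, and also its restriction to $e^\perp$, has exactly one negative eigenvalue. □

## 7. Conclusion

Among fixed continuous semialgebraic objectives, one concave direction along a level set is enough for NP-hardness, and unless P = NP it is also necessary. Concave kinks and disconnected sublevel sets do not by themselves make (1) hard.

The tractable case cannot be handled by splitting $S_t$ into convex pieces. To see this, regard $u\in\mathbb R^4$ as the first four moments of a distribution. Let $\mu_2,\mu_3,\mu_4$ be the central moments, which are polynomials in $u$, and put $a=\mu_3/\mu_2^{3/2}$. For a small rational $\epsilon>0$, let $S$ be the closure of the set

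$$\mu_2>0,\qquad\psi=\mu_2^2\left(1+a^2+\max(0,\epsilon-|a|)^2\right)-\mu_4\le0 .$$

Where $|a|>\epsilon$, this says that the Hankel matrix is positive semidefinite, which is a convex condition. Where $0<|a|<\epsilon$, an affine symmetry of $S$ lets us assume $u_1=0$ and $u_2=1$. As $\epsilon\to0$, the second-order part of $\psi$ in a displacement $\delta$ tends uniformly to the form

$$4\delta_1^2+4\delta_1\eta+2\eta^2+\delta_2^2,\qquad\eta=\delta_3-3\delta_1 ,$$

which is positive definite in $\delta_1,\delta_2,\delta_3$; the variable $u_4$ enters $\psi$ only linearly. The remaining boundary has dimension two, so $S$ is dent-free. Yet $S$ contains every point $(s,s^2,s^3,s^4)$, and no midpoint of two such points. So $S$ is not even a countable union of convex sets. By Theorems 1 and 3, one can still decide in polynomial time whether $L(P)$ meets $S$.

Our bound on the Helly number uses Ramsey's theorem, so the constants in the algorithm are enormous. It would be interesting to know the true dependence on $k$ and on the complexity of $f$. We also leave open the classification of objectives that are not lower semicontinuous.
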